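# Two-Sample Tests for a Subset of High Dimensional Means: The Exact Gain from the Remaining Coordinates under Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider testing whether two high dimensional populations have equal means on a given set of coordinates, such as a gene-set, when the means outside the set are unrestricted. Transforming only the coordinates in the set wastes their dependence on the others, while transforming all coordinates lets outside signals leak in and destroys the size. We determine how much of the dependence a valid test can use. For sparse, randomly located signals in the set, sub-Gaussian data, and unknown sparse covariance and precision matrices, we obtain the exact detection boundary as a function of the number of signals outside the set. These may have any magnitudes, and any positions that do not depend on the signals inside. Up to an explicit critical number, the boundary equals that of an Oracle who is given all the outside means. It is attained by an adaptive thresholding and projection test. Under a kurtosis bound, the size of this test is controlled, up to an exponentially small term, for all covariances and all outside means. The matching lower bound holds for Gaussian data and covers all valid tests. We also show, for Gaussian data with any known nonsingular covariance, that every valid test with vanishing errors can be matched by a projection test using a negligible fraction of extra observations.

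## 1. Introduction

High dimensional two-sample tests are seldom applied to the whole data vector. A genetic study measures thousands of genes on a small number of subjects and then tests one gene-set at a time. The genes outside a set are correlated with those inside, and some of them are differentially expressed themselves. This paper determines how much they can contribute to the test of the set.

Let $X_{i1},\dots,X_{in_i}$, $i=1,2$, be two independent IID samples of $p$-dimensional vectors with means $\mu_i$ and covariances $\Sigma_i$. Put $\delta=\mu_1-\mu_2$. For a given set $G$ of $m$ coordinates, the hypotheses are
$$H_G:\ \delta_G=0\qquad\text{versus}\qquad \delta_G\neq0. \tag{1.1}$$
This is a self-contained null hypothesis in the sense of Goeman and Bühlmann (2007). We call a test *valid* at level $\alpha$ if it rejects with probability at most $\alpha$ whenever $\delta_G=0$, whatever $\delta_{G^c}$ and $\mu_2$ are. Throughout,
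$$n=\frac{n_1n_2}{n_1+n_2},\qquad \Sigma=n\Big(\frac{\Sigma_1}{n_1}+\frac{\Sigma_2}{n_2}\Big),\qquad \Omega=\Sigma^{-1}=(\omega_{jk}).$$

Much is known when $G$ contains all the coordinates. Bai and Saranadasa (1996) and Chen and Qin (2010) proposed tests for dense signals. For about $m^{1-\beta}$ signals with $n\delta_k^2=2r\log m$ in standard Gaussian noise, Ingster (1997) and Donoho and Jin (2004) showed that detection is possible above the curve $r=\varrho(\beta)$ and impossible below it, where
$$\varrho(\beta)=\begin{cases}\beta-\tfrac12,& \tfrac12<\beta\le\tfrac34,\\ (1-\sqrt{1-\beta})^2,& \tfrac34<\beta\le1.\end{cases}$$
Hall and Jin (2010) found that dependence lowers this boundary if the data are suitably transformed, and Cai, Liu and Xia (2014) used the transformation by $\Omega$ in a max-norm test. Chen, Li and Zhong (2014) combined it with multi-level thresholding and applied the resulting test to gene-sets. Their boundary lies between $\varrho(\beta)/\max_k\omega_{kk}$ and $\varrho(\beta)/\min_k\omega_{kk}$ when $\Omega$ is known, and can be higher when it is estimated.

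Such a test can be applied to a proper subset $G$ in two ways. The first transforms only the coordinates in $G$. This respects (1.1), but the gain is $a_k=(\Sigma_{GG}^{-1})_{kk}$ rather than $\omega_{kk}\ge a_k$. For a set scattered along a chromosome with short range dependence, it amounts to no gain at all. The second transforms all the coordinates. This has the full gain but is not valid, because $(\Omega\delta)_G$ need not vanish when $\delta_G$ does. Li and Zhong (2017) removed such leaked signals in a related recovery problem, under a sparse random model for the entire vector $\delta$. Classical theory seems to favor the first way: in the Gaussian model with known covariances, the most powerful valid test against any single value of $\delta$ ignores the outside coordinates (Fraser, 1956).

We show that a valid test can nevertheless have the full gain. Suppose that $a_k=a$ and $\omega_{kk}=\omega$ on $G$, and that the signals in $G$ are randomly located with $\beta\in(1/2,1)$. Let there be at most $m^{1-\gamma}$ signals outside $G$, of any magnitudes and at any fixed positions. Under the tail and sparsity conditions of Sections 2 and 3, the detection boundary for valid tests is $\varrho(\beta)/\omega$ if and only if
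$$\gamma\ \ge\ \gamma^*=(1-a/\omega)\min(1,\,4\beta-2). \tag{1.2}$$
For smaller $\gamma$ we give the boundary explicitly. If $a<\omega$, it lies strictly below the within-set boundary $\varrho(\beta)/a$ for every $\gamma>0$. We also treat the case where $a_k$ and $\omega_{kk}$ vary with $k$. There is no conflict with Fraser's theorem: the outside coordinates cannot certify that a signal is present, but they can show where to look for it. To our knowledge, no earlier detection boundary accounts for their use in testing (1.1).

Several ingredients have precedents. Selecting on one part of the data and testing on another goes back to Cox (1975); see Wasserman and Roeder (2009), and Liu, Yu, Zhong and Li (2024) and Kim and Ramdas (2024) for projection tests. Cai, Sun and Wang (2019) used an auxiliary statistic to locate signals in multiple testing. Tibshirani and Wasserman (2006) borrowed strength from correlated genes that share a signal, whereas here the useful neighbors are those that do not. Kotekal and Gao (2021) and Ghosh, Dobriban and Sarkar (2026) studied the use of correlation in testing the global null hypothesis.

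Section 2 introduces projection tests and shows that, in the Gaussian model, they can match any valid test with vanishing errors. Section 3 constructs the projections by thresholding transformed data. Section 4 establishes the detection boundary, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. Projection Test

Set aside $2n_0$ observations from each sample and subtract them in pairs. This gives IID vectors $Y_1,\dots,Y_{2n_0}$ with mean $\delta$. The other observations are the training data. A *direction* is a vector $h$ supported on $G$ and computed from the training data and $Y_1,\dots,Y_{n_0}$. The computation may use all $p$ coordinates. With $0/0=0$, define
$$T(h)=\frac{\sum_{j>n_0}h^TY_j}{\{\sum_{j>n_0}(h^TY_j)^2\}^{1/2}}.$$
Given $N$ directions, the test rejects $H_G$ if
$$\max_hT(h)>3+4\{2\log(2N/\alpha)\}^{1/2}. \tag{2.1}$$

**Theorem 1.** Suppose that $\delta_G=0$.

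(a) If $Y_{1,G}$ is symmetric about zero, then (2.1) has probability at most $\alpha$. This is the case when both populations are Gaussian, or have the same distribution on $G$.

(b) If $\mathrm E(h^TY_1)^4\le\kappa\{\mathrm E(h^TY_1)^2\}^2<\infty$ for every $h$ supported on $G$, then (2.1) has probability at most $\alpha+N\exp\{-n_0/(8\kappa)\}$.

Nothing is assumed about the covariances or about the coordinates outside $G$.

Projection tests may look like a narrow class, but the next theorem shows that they are not. For a given test, let $\mathrm{pow}(\delta)$ be the infimum over $\mu_2$ of its power at $\delta$. Let $\bar\Phi$ be the standard normal tail function.

**Theorem 2.** Let the data be Gaussian with known covariances and $\Sigma$ nonsingular. Take any test that is valid at level $\alpha$, and let $\lambda>0$. From samples larger by the factor $1+\lambda$, one can compute a randomized vector $h$, supported on $G$ and with $h^T\Sigma h=1$, such that for every $\delta$ and every $t>0$,
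$$\mathrm P\Big\{\sqrt n\,h^T\delta\le t\sqrt{\lambda/(1+\lambda)}\Big\}\le2\alpha+\frac{1-\mathrm{pow}(\delta)}{\bar\Phi(t)}. \tag{2.2}$$

Suppose that $\alpha\to0$ and $\mathrm{pow}(\delta)\to1$, either uniformly over a class of alternatives or on average over a prior. Let $t\to\infty$ so slowly that the right side of (2.2) tends to zero in the same sense, and take $\lambda=t^{-1/2}$. Projecting a further fraction $\lambda$ of observations on $h$ gives a $\mathrm N(\sqrt{\lambda n}\,h^T\delta,1)$ statistic, whose mean diverges in probability. Thus a one-dimensional test also has vanishing errors, and the relative cost in sample size is $2\lambda\to0$. Testing (1.1) therefore amounts to finding one good direction in $G$, and the outside coordinates may be used freely to find it.

## 3. Multi-Level Thresholding with Data Transformation

Let $A$ be the $p\times p$ matrix with $\Sigma_{GG}^{-1}$ in its $G\times G$ block and zeros elsewhere. For $k\in G$, let $e_k$ be the $k$-th unit vector and put
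$$u_k=Ae_k,\qquad v_k=(\Omega-A)e_k,\qquad a_k=A_{kk},\qquad b_k=\omega_{kk}-a_k.$$
Since $A\Sigma A=A$,
$$u_k^T\Sigma u_k=a_k,\qquad v_k^T\Sigma v_k=b_k,\qquad u_k^T\Sigma v_k=0. \tag{3.1}$$
The $k$-th fully transformed coordinate is therefore the sum of two uncorrelated parts. A lone signal at $k$ shifts them by $a_k\delta_k$ and $b_k\delta_k$. Signals outside $G$ can disturb only the second part, so we threshold the two parts separately.

Let $\ell=(2\log m)^{1/2}$, $\tau=1/\log\log m$ and $n_0=\lceil n/\log m\rceil$. From the training data compute $Z'=\sqrt n(\bar X_1-\bar X_2)$ and the sample covariances $S_1,S_2$. Following Bickel and Levina (2008), obtain $\hat\Sigma$ from $n(S_1/n_1+S_2/n_2)$ by setting to zero the entries smaller than $n^{-1/3}$ in absolute value. Form $\hat\Omega$ and $\hat A$ from $\hat\Sigma$, replacing $\hat\Sigma$ by the identity if an inverse fails to exist.

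Let $\hat a_k$ and $\hat b_k$ be the positive parts of $\hat A_{kk}$ and $\hat\omega_{kk}-\hat A_{kk}$. Let $\hat u_k$ and $\hat v_k$ be $\hat Ae_k$ and $(\hat\Omega-\hat A)e_k$, with the entries smaller than $\tau$ in absolute value set to zero. Let $\hat{\mathcal N}_k$ consist of $k$ and the supports of $\hat u_k$ and $\hat v_k$. The transformed statistics are
$$U_k=\hat u_k^TZ'/\ell,\qquad V_k=\hat v_k^TZ'/\ell.$$
For each $(a,b,x,y)$ whose entries are multiples of $\tau$ in $[0,1/\tau]$, define
$$\mathcal S=\Big\{k\in G:\ \hat a_k\ge a,\ \ \hat b_k\ge b,\ \ |U_k|\ge x\hat a_k^{1/2},\ \ |V_k|\ge y\hat b_k^{1/2}\Big\},\qquad \mathcal D=G\cap\bigcup_{k\in\mathcal S}\hat{\mathcal N}_k. \tag{3.2}$$
Enlarging $\mathcal S$ to $\mathcal D$ ensures that a signal in $G$ which causes a neighbor to be selected is itself included. The corresponding direction equals $n_0^{-1}\sum_{j\le n_0}Y_j$ on $\mathcal D$ and zero elsewhere. **The proposed test is (2.1) with these $N\le(1+\tau^{-2})^4$ directions.** It does not depend on $\beta$, $r$ or $\gamma$.

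Theorem 1 controls its size. The following conditions are needed only for its power.

**(C1)**: $m\to\infty$, $n_1\asymp n_2$ and $\log p=o(n^{1/3})$.

**(C2)**: For a constant $K$, each coordinate $\varepsilon$ of $X_{ij}-\mu_i$ satisfies $\mathrm E\exp(\varepsilon^2/K^2)\le2$.

**(C3)**: For constants $q\in(0,1)$ and $M$, each of the matrices $H=\Sigma,\Omega,A$ satisfies $\max_k\sum_j|H_{kj}|^q\le M$.

No mixing condition or ordering of the coordinates is required. Condition (C3) holds for every $G$ if $\Sigma_1$ and $\Sigma_2$ lie in the bandable class of Chen, Li and Zhong (2014). Indeed, that class is closed under averaging and taking principal submatrices, and inversion preserves its polynomial decay (Jaffard, 1990; Hall and Jin, 2010).

## 4. Detection Boundary

Fix $\beta\in(1/2,1)$, $r>0$ and $\gamma\in[0,1]$. The alternatives are as follows.

**(C4)**: For $k\in G$, $\delta_k=B_k\vartheta_k$. The $B_k$ are IID Bernoulli$(m^{-\beta})$ and independent of the errors, and the $\vartheta_k$ are constants with $n\vartheta_k^2\ge2r\log m$. The vector $\delta_{G^c}$ is non-random and has at most $m^{1-\gamma}$ non-zero entries, with no restriction if $\gamma=0$. The baseline $\mu_2$ is arbitrary and may depend on $\delta$.

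For $g\in[0,1]$ and $a,b\ge0$, put $\gamma_g=(g-1+\gamma)_+$ and
$$I(x,y)=(x-\sqrt{ra})_+^2+(y-\sqrt{rb})_+^2,$$
$$\Psi(g,a,b)=\max_{x,y\ge0}\ \min\Big\{g-\beta-I(x,y),\ \ g-2\beta-2I(x,y)+x^2+\min(y^2,\gamma_g)\Big\}. \tag{4.1}$$
To interpret this, consider $m^g$ coordinates with $(a_k,b_k)=(a,b)$. About $m^{g-\beta-I}$ signals pass the thresholds $(x,y)$. Up to $m^{g-x^2-\min(y^2,\gamma_g)}$ null coordinates also pass, some with the help of outside signals. Positivity of (4.1) means that the first count diverges and exceeds the square root of the second.

Define $g_m(a,b)$ by $m^{g_m(a,b)}=\#\{k\in G:a_k\ge a,\ b_k\ge b\}$, and let
$$\Psi_m=\max_{a,b\ge0}\Psi\{g_m(a,b),a,b\},$$
where the maximum is over the pairs with a non-zero count.

**Theorem 3.** Assume (C1)–(C4), and let $\alpha\ge m^{-C}$ for some constant $C$. If $\liminf\Psi_m>0$, the power of the proposed test converges to one.

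**Theorem 4.** Let the data be Gaussian, assume (C3), and let $m\to\infty$. Suppose that $\limsup\Psi_m<0$. For any sequence of tests valid at level $\alpha$, even tests that depend on $\Sigma_1,\Sigma_2,\beta,r$ and $\gamma$, there are alternatives satisfying (C4) at which the power is at most $\alpha+o(1)$.

The sign of $\Psi_m$ thus decides detectability for every covariance satisfying (C3). The boundary is explicit when the most favorable coordinates are not rare.

**(C5)**: For constants $a>0$ and $b\ge0$, $a_k\le a+o(1)$ and $b_k\le b+o(1)$ uniformly on $G$, and both hold with equality for $m^{1-o(1)}$ coordinates.

Write $\omega=a+b$ and let $\gamma^*$ be as in (1.2). Extend $\varrho$ by zero on $(-\infty,1/2]$ and by infinity on $(1,\infty)$.

**Theorem 5.** Assume (C3) and (C5). There is a constant $r^*$ such that $\lim\Psi_m>0$ for $r>r^*$ and $\lim\Psi_m<0$ for $r<r^*$.

(a) If $\gamma\ge\gamma^*$, then $r^*=\varrho(\beta)/\omega$.

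(b) If $\gamma<\gamma^*$, then $r^*$ is the smallest $r$ for which
$$ra\ \ge\ (1-\gamma)\,\varrho\Big(\frac{\beta-\gamma+(\sqrt\gamma-\sqrt{rb})_+^2}{1-\gamma}\Big). \tag{4.2}$$
In this case $\varrho(\beta)/\omega<r^*\le\varrho(\beta)/a$, with equality on the right only for $\gamma=0$.

(c) For Gaussian data, the conclusion of Theorem 4 holds for all $r<\varrho(\beta)/a$ if the tests use only the coordinates in $G$. It holds for all $r<\varrho(\beta)/\omega$ if the tests are given $\delta_{G^c}$ and need only control the size at that value.

(d) Suppose (C4) is relaxed so that $\delta_{G^c}$ may depend on the $B_k$. Under their other conditions, the conclusions of Theorems 3 and 4 hold above and below the boundary $r^*$ if $\gamma>\beta$, and the boundary $\varrho(\beta)/a$ if $\gamma<\beta$.

By (a) and (c), protection against all possible outside means costs nothing in the boundary when $\gamma\ge\gamma^*$. If $\omega\le4a$, then $\gamma^*\le\beta$ for every $\beta$, so there may be as many signals outside the set as inside. Part (d) shows when the independence assumption in (C4) is needed.

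As an example, take $\Sigma=(0.6^{|j-k|})$ and a set $G$ whose gaps tend to infinity. Then $a=1$ and $\omega=17/8$. Tests confined to $G$ need $r\ge\varrho(\beta)$, whereas the proposed test succeeds for $r>(8/17)\varrho(\beta)$ when $\gamma\ge\gamma^*$. For $\beta=0.6$ we have $\gamma^*\approx0.212$. The full gain then survives $m^{0.78}$ outside signals, although the set contains only about $m^{0.4}$.

The proof of Theorem 3 counts only those outside signals that lie in the neighborhoods $\mathcal N_k$ defined in the Appendix. The rest of the genome may contain any number of them. Since the level may be as small as $m^{-C}$, a Bonferroni correction over polynomially many sets also leaves the boundary unchanged.

## 5. Discussion

The gain from data transformation splits into a within-set part $a_k$ and an outside part $b_k$. A valid test can use the outside part to locate signals, and for sparse signals this recovers the whole gain as long as $\gamma\ge\gamma^*$. When $G$ contains every coordinate, $b_k=0$, and under (C1)–(C5) the boundary is $\varrho(\beta)/\omega$ with $\Omega$ estimated. The cost of estimation in Theorem 6(b) of Chen, Li and Zhong (2014) is therefore specific to their test.

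The results have limits. The lower bound uses Gaussian errors, so the boundary is sharp over the class (C2), and better tests may exist for a particular non-Gaussian law. The critical value and tuning sequences were chosen to keep the proofs short, and we have not studied finite sample power numerically. We do not treat the critical case $\Psi_m\to0$. Nor do we give a boundary for dense signals or for unbounded $\omega_{kk}/a_k$, although Theorems 1 and 2 apply there.

## Appendix: Technical Details

We write $\theta=\sqrt n\,\delta$. For a matrix, $\|\cdot\|_1$ is the largest absolute row sum. The constant $C$ may change from line to line. Under (C3), $\|\Sigma\|_1$, $\|\Omega\|_1$ and $\|A\|_1$ are bounded. Hence the eigenvalues of $\Sigma$ and the numbers $a_k$ are bounded away from zero and infinity.

### A.1. Lemmas

In Lemmas 1 and 2 the data are Gaussian with known covariances. Let $Z=\sqrt n(\bar X_1-\bar X_2)\sim\mathrm N(\theta,\Sigma)$ be computed from the full samples. Put
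$$W=Z_{G^c}-\Sigma_{G^cG}\Sigma_{GG}^{-1}Z_G,\qquad \theta^0=\theta-\Sigma A\theta.$$
Then $W$ is independent of $Z_G$. Moreover $\theta^0_G=0$, and $W$ has the same law under $\theta^0$ as under $\theta$.

**Lemma 1.** For every valid test there is a randomized valid test based on $Z$ whose power at each $\delta$ equals that of the given test at the baseline $\mu_2=-n\Sigma_2\Omega\delta/n_2$.

*Proof.* At this baseline, $\mu_1=n\Sigma_1\Omega\delta/n_1$. The likelihood ratio against $\delta=0$ is proportional to $\exp(\theta^T\Omega Z)$. So $Z$ is sufficient in this submodel, and we take the conditional expectation of the test given $Z$. ∎

The next lemma is a conditional form of the link between information and estimation studied by Guo, Shamai and Verdú (2005).

**Lemma 2.** Let $\theta$ have any prior under which $\theta_G$ is bounded, and put $\tilde\theta=\mathrm E(\theta_G\mid Z)$. Every test based on $Z$ that is valid at level $\alpha$ has average power at most
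$$\alpha+\tfrac12\big\{\mathrm E\,\tilde\theta^T\Sigma_{GG}^{-1}\tilde\theta\big\}^{1/2}.$$

*Proof.* After a linear change of the coordinates in $G$, assume that $\Sigma_{GG}$ is the identity. Let $P_1$ be the law of $(Z_G,W)$ under the prior, and $P_0$ its law when $\theta$ is replaced by $\theta^0$. The test rejects with probability at most $\alpha$ under $P_0$. Under $P_0$, $Z_G$ is standard normal and independent of $W$, and $W$ has the same law as under $P_1$. Thus
$$R(z,w)=\frac{dP_1}{dP_0}(z,w)=\mathrm E\big\{\exp(\theta_G^Tz-\|\theta_G\|^2/2)\mid W=w\big\},$$
and $\nabla_z\log R=\tilde\theta$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm Ef\log f\le\frac12\mathrm E(\|\nabla f\|^2/f)$ for a smooth positive $f$ with mean one under the standard normal law. Apply it to $R(\cdot,w)$ and average over $w$. The Kullback–Leibler divergence of $P_1$ from $P_0$ is then at most $\frac12\mathrm E\|\tilde\theta\|^2$. Pinsker's inequality completes the proof. ∎

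**Lemma 3.** Any maximizer in (4.1) satisfies $I(x,y)\le1$. On bounded sets, $\Psi$ is nondecreasing and Lipschitz in each of $g$, $\sqrt a$ and $\sqrt b$. Moreover $\Psi(g',a,b)\ge\Psi(g,a,b)+g'-g$ for $g'\ge g$.

*Proof.* The choice $x=y=0$ gives $\Psi\ge g-2\beta$, so $I\le\beta$ at a maximizer. The maximum may therefore be restricted to a bounded set. There, both terms in (4.1) have the stated properties. ∎

For the training data, let $\zeta=(Z'-\theta)/\ell$ and $\Sigma'=\mathrm{Var}(Z')$. Under (C1) and (C3), $\Sigma'-\Sigma\to0$ in spectral norm. For $k\in G$ define
$$\mathcal N_k=\{k\}\cup\{j:|\omega_{kj}|+|A_{kj}|\ge\tau/2\}.$$

**Lemma 4.** Assume (C1)–(C3). There is an $L=O(\tau^{-q})$ such that each $\mathcal N_k$ has at most $L$ elements and each coordinate lies in at most $L$ of these sets. With probability tending to one, uniformly in $k\in G$,
$$\hat{\mathcal N}_k\subset\mathcal N_k,\qquad|\hat a_k-a_k|+|\hat b_k-b_k|=o(\tau),\qquad|(\hat u_k-u_k)^T\zeta|+|(\hat v_k-v_k)^T\zeta|=o(1).$$

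*Proof.* The first claim follows from (C3) and the symmetry of $\Omega$ and $A$.

Put $t=n^{-1/3}$. By Bernstein's inequality, the largest entrywise error of $n(S_1/n_1+S_2/n_2)$ is $O_p\{(\log p/n)^{1/2}\}=o_p(t)$. Suppose it is below $t/2$. Entries of $\Sigma$ smaller than $t/2$ in absolute value are then estimated by zero, and they contribute at most $Mt^{1-q}$ to a row sum. Each row has at most $M(2/t)^q$ other entries, each with error at most $2t$. Hence $\|\hat\Sigma-\Sigma\|_1=O(t^{1-q})=o(\tau)$. A Neumann series gives the same bound for $\hat\Omega-\Omega$ and $\hat A-A$. This proves the statements about $\hat{\mathcal N}_k$, $\hat a_k$ and $\hat b_k$. It also gives $\|\hat u_k-u_k\|_1+\|\hat v_k-v_k\|_1=O(\tau^{1-q})$.

By (C2), $\ell f^T\zeta$ is sub-Gaussian with norm $O(\|f\|_1)$ for non-random $f$. The maximum of $|\zeta_j|$ over $\bigcup_k\mathcal N_k$ is therefore $O_p(1)$, which controls the part of $(\hat u_k-u_k)^T\zeta$ coming from $\mathcal N_k$. Outside $\mathcal N_k$, the vector $\hat u_k-u_k=-u_k$ is non-random with $\ell_1$ norm $O(\tau^{1-q})$, and a union bound over $k$ applies. The same argument works for $\hat v_k$. ∎

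**Lemma 5.** Assume (C1) and (C2). Uniformly over vectors $f$ with bounded $\ell_1$ norm,
$$\Lambda(f):=\log\mathrm E\exp(\ell^2f^T\zeta)=\tfrac12\ell^2f^T\Sigma'f+o(1).$$

*Proof.* The variable $\ell^2f^T\zeta$ is a sum of $O(n)$ independent centered terms, each with sub-Gaussian norm $O(\ell/\sqrt n)$. Expanding each cumulant generating function to second order leaves a total error $O(\ell^3/\sqrt n)=o(1)$. ∎

### A.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Condition on the directions, fix one of them, and let $\xi=(h^TY_j)_{j>n_0}$. If the entries of $\xi$ are symmetric, conditioning on their absolute values and using Hoeffding's inequality gives
$$\mathrm P\Big(\sum\xi_j>x\|\xi\|\Big)\le e^{-x^2/2}. \tag{A.1}$$
A union bound proves (a).

For (b) we use a standard symmetrization. The entries of $\xi$ have mean zero, and we may assume that their variance $\sigma^2$ is positive. Let $\xi'$ be an independent copy of $\xi$. With probability at least $1/2$, both $\sum\xi_j'$ and $\|\xi'\|$ are at most $2\sigma\sqrt{n_0}$. If also $\|\xi\|^2\ge n_0\sigma^2/2$ and $\sum\xi_j>(3+4x)\|\xi\|$, then
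$$\sum(\xi_j-\xi'_j)>4x\|\xi\|\ge x\|\xi-\xi'\|.$$
By (A.1) applied to $\xi-\xi'$, these two conditions on $\xi$ have joint probability at most $2e^{-x^2/2}$.

Finally, $\mathrm E\exp(-s\xi_j^2)\le\exp(-s\sigma^2+s^2\kappa\sigma^4/2)$ for $s>0$. Taking $s=1/(2\kappa\sigma^2)$ gives $\mathrm P(\|\xi\|^2<n_0\sigma^2/2)\le e^{-n_0/(8\kappa)}$. Put $x^2=2\log(2N/\alpha)$ and sum over the directions. ∎

*Proof of Theorem 2.* By Lemma 1, we may assume that the test is based on $(Z_G,W)$. We may again take $\Sigma_{GG}$ to be the identity. The pair $(Z_G,W)$ forms an exponential family, and $H_G$ states that the natural parameter of $Z_G$ is zero.

We use the complete class theorem of Matthes and Truax (1967), which extends that of Birnbaum (1955). It states that for every test of such a hypothesis there is another test with the following properties: its acceptance region has convex sections $C_w$ given $W=w$, and its rejection probability is no larger under the null and no smaller under the alternative. Randomization on the boundaries of the sections is immaterial here, since they are Lebesgue null. We work with this test.

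The larger samples give $z=\theta_G+\xi$, where $\xi$ is centered normal with covariance $(1+\lambda)^{-1}$ times the identity. After adding artificial noise, they also give a copy of $W$ independent of $\xi$. Let $s^2=\lambda/(1+\lambda)$ and let $\xi'$ be an independent standard normal vector. Define
$$\chi(z')=\mathrm P(z'+s\xi'\in C_W\mid W),\qquad\mathcal K=\{z':\chi(z')\ge1/2\}.$$
The function $\chi$ is a convolution of log-concave functions, so it is log-concave (Prékopa, 1973). It is also continuous, so $\mathcal K$ is closed and convex.

The pair $(\xi+s\xi',W)$ has the law of the data under $\theta^0$. Hence $\mathrm E\{1-\chi(\xi)\}\le\alpha$, and $\mathrm P(\xi\notin\mathcal K)\le2\alpha$. Similarly, $\mathrm E\chi(z)\le1-\mathrm{pow}(\delta)$. If $z$ is within distance $st$ of $\mathcal K$, the Neyman–Pearson lemma gives $\chi(z)\ge\bar\Phi(t)$. By Markov's inequality, this happens with probability at most $\{1-\mathrm{pow}(\delta)\}/\bar\Phi(t)$.

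Let $z^*$ be the point of $\mathcal K$ nearest to $z$, and put $h=(z-z^*)/\|z-z^*\|$. If this is undefined, take any unit vector. When $\xi\in\mathcal K$ and $\|z-z^*\|>st$, convexity gives $h^T(\xi-z^*)\le0$. Therefore
$$h^T\theta_G=h^T(z-\xi)\ge h^T(z-z^*)>st.\qquad∎$$

### A.3. Proof of Theorem 3

Choose $c>0$ with $\Psi_m\ge4c$ for large $m$. We show that one of the $N$ directions leads to rejection. The event in Lemma 4 is assumed whenever estimates are replaced by their targets.

*Step 1: choice of levels.* Let $(a,b)$ attain $\Psi_m$. We may take $a$ to be one of the $a_k$. Put $g=g_m(a,b)$ and
$$\mathcal C=\{k\in G:a_k\ge a,\ b_k\ge b\},\qquad\mathcal C^+=\{k\in G:a_k\ge a-3\tau,\ b_k\ge b-3\tau\}.$$
Maximality of $(a,b)$ and Lemma 3 imply $|\mathcal C^+|\le m^{g+o(1)}$. In (3.2), use grid cutoffs lying between $\tau$ and $2\tau$ below $a$ and $b$, with the second cutoff equal to zero if $b<2\tau$. The coordinates meeting these two cutoffs include $\mathcal C$ and are contained in $\mathcal C^+$.

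Let $(x,y)$ be a maximizer in (4.1). We have
$$\min(y^2,\gamma_g)-2(y-\sqrt{rb})_+^2\le\min(\gamma_g,2rb).$$
If the right side is at most $c$, replace $y$ by zero, which loses at most $c$. Then round $x$ and $y$ down to the grid. Writing $I=I(x,y)$, we obtain
$$g-\beta-I\ge3c-o(1),\qquad g-2\beta-2I+x^2+\min(y^2,\gamma_g)\ge3c-o(1). \tag{A.2}$$
Moreover, either $y=0$, or both $\gamma_g>c$ and $b>c/(2r)$.

Put $U_k^0=u_k^T\zeta/\sqrt{a_k}$ and $V_k^0=v_k^T\zeta/\sqrt{b_k}$. When $y=0$, every term and condition involving $v_k$ is to be omitted below. Let $\mathcal B$ be the set of $k\in G$ for which $\mathcal N_k$ contains a signal outside $G$. If $\gamma>0$, then $|\mathcal B|\le Lm^{1-\gamma}$.

*Step 2: null selections.* Let $N_0$ count the $k\in\mathcal S$ for which $\hat{\mathcal N}_k$ contains no signal of $G$. For such $k$ we have $\hat u_k^T\theta=0$, so $|U_k^0|\ge x-o(1)$. If also $k\notin\mathcal B$, then $\hat v_k^T\theta=0$, so $|V_k^0|\ge y-o(1)$.

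Apply Chernoff's bound, Lemma 5 and (3.1) with $f=\pm xu_k/\sqrt{a_k}\pm yv_k/\sqrt{b_k}$. The two inequalities hold together with probability at most $m^{-x^2-y^2+o(1)}$. The first alone has probability at most $m^{-x^2+o(1)}$. Sum over $\mathcal C^+$ and over $\mathcal C^+\cap\mathcal B$, respectively, and note that $\min(g,1-\gamma)=g-\gamma_g$. By Markov's inequality, with probability tending to one,
$$N_0\le m^{g-x^2-\min(y^2,\gamma_g)+c/4}. \tag{A.3}$$

*Step 3: true selections.* Let $\mathcal J$ be the set of signals $k\in\mathcal C$ such that $\mathcal N_k$ contains no other signal of $G$ and, if $y>0$, $k\notin\mathcal B$. When $y>0$, we have $|\mathcal B|=o(|\mathcal C|)$ because $\gamma_g>c$. The expected number of signals in $\mathcal C$ with another signal of $G$ in their neighborhood is at most $Lm^{g-2\beta}$. Hence, with probability tending to one,
$$|\mathcal J|\ge m^{g-\beta}/2. \tag{A.4}$$
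Condition on $\delta$, assume (A.4), and let $s_k$ be the sign of $\delta_k$.

For a small fixed $\eta>0$, put $x'=(x-\sqrt{ra})_++\eta$ and $y'=(y-\sqrt{rb})_++\eta$. Let $E_k$ be the event that $|s_kU_k^0-x'|\le\eta/2$ and $|s_kV_k^0-y'|\le\eta/2$. For $k\in\mathcal J$, the signal contributes at least $\hat a_k\sqrt r$ to $s_kU_k$ and, if $y>0$, at least $\hat b_k\sqrt r$ to $s_kV_k$. So $E_k$ implies $k\in\mathcal S$ for large $m$.

To count these events, define
$$f_k=s_k\Big(\frac{x'u_k}{\sqrt{a_k}}+\frac{y'v_k}{\sqrt{b_k}}\Big),\qquad Q_k=\exp\{\ell^2f_k^T\zeta-\Lambda(f_k)\}\,1_{E_k}.$$
Under the law tilted by the exponential factor in $Q_k$, Lemma 5 shows that $\ell^2f^T\zeta$ has log moment generating function, at argument one, equal to
$$\Lambda(f_k+f)-\Lambda(f_k)=\ell^2\big(f^T\Sigma'f_k+\tfrac12f^T\Sigma'f\big)+o(1).$$
By (3.1) and Chernoff's bound, $(s_kU_k^0,s_kV_k^0)$ concentrates at $(x',y')$ under that law. Thus $\mathrm EQ_k\to1$ uniformly in $k$. Lemma 5 also gives
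$$Q_k\le m^{I+C\eta},\qquad\mathrm EQ_jQ_k\le\exp\{\ell^2f_j^T\Sigma'f_k+o(1)\}.$$

The matrix with columns $f_j$ has bounded spectral norm, so $\sum_j(f_j^T\Sigma'f_k)^2\le C$. For each $k$, all but $C\ell^6$ indices $j$ therefore satisfy $|f_j^T\Sigma'f_k|\le\ell^{-3}$. It follows that
$$\mathrm E\Big(\sum_{k\in\mathcal J}Q_k\Big)^2\le\{1+o(1)\}|\mathcal J|^2+C\ell^6|\mathcal J|\,m^{I+C\eta}.$$
For small $\eta$, the last term is $o(|\mathcal J|^2)$ by (A.2) and (A.4). Chebyshev's inequality gives $\sum Q_k\ge|\mathcal J|/2$ with probability tending to one. Let $N_1$ be the number of signals in $\mathcal D$. Dividing by the upper bound on $Q_k$, and taking $\eta$ small, yields
$$N_1\ge m^{g-\beta-I-c/2}. \tag{A.5}$$

*Step 4: power.* Each $k\in\mathcal S$ not counted in $N_0$ has a signal of $\mathcal D$ in its neighborhood. Hence $|\mathcal D|\le L(N_0+LN_1)$. Combining (A.2), (A.3) and (A.5) gives
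$$N_1\ge m^{2c},\qquad|\mathcal D|\le m^{-c}N_1^2.$$

Condition on the training data and put $D=n_0\|\delta_{\mathcal D}\|^2\ge2rN_1$. The covariance $\Sigma_1+\Sigma_2$ of $Y_j$ has bounded spectral norm. By the inequalities of Chebyshev and Markov, with probability tending to one the direction $h$ satisfies
$$n_0h^T\delta\ge D/2,\qquad n_0\|h\|^2\le2D+m^{c/2}|\mathcal D|.$$
Consequently $n_0(h^T\delta)^2/\|h\|^2\ge m^{c/2}/C$.

Now condition on $h$. The same two inequalities give, with probability tending to one,
$$\sum_{j>n_0}h^TY_j\ge\tfrac12n_0h^T\delta,\qquad\sum_{j>n_0}(h^TY_j)^2\le2n_0(h^T\delta)^2+m^{c/4}n_0\|h\|^2.$$
Thus $T(h)>0$ and $T(h)^2\ge\min(n_0,m^{c/4})/C$. By (C1), this is of larger order than $\log m$, whereas the squared critical value in (2.1) is $O(\log m)$. ∎

### A.4. Proof of Theorem 4

By Lemma 1 it suffices to consider tests based on $Z$. We place random decoys outside $G$ that imitate the outside part of a signal, and then apply Lemma 2. Fix a small $\eta>0$; the constants $C$ below do not depend on it. Write $\|f\|_\Omega^2=f^T\Omega f$ and $\epsilon=m^{-\beta}$.

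*Step 1: the prior.* The vector $e_k-\Sigma u_k$ is supported on $G^c$ and has bounded $\ell_1$ norm. The vector $\Sigma u_k$ is $\Omega$-orthogonal to all vectors supported on $G^c$, and $\|\Sigma u_k\|_\Omega^2=a_k$. Keeping the $O(1/\eta)$ largest entries of $e_k-\Sigma u_k$ therefore gives a vector $c_k'$, supported on $G^c$, with
$$\|e_k-c_k'\|_\Omega^2\le a_k+\eta. \tag{A.6}$$
Let $c_k$ be a multiple of $c_k'$ with $\|c_k\|_\Omega=1$. With a suitable choice of sign,
$$e_k=\sqrt{a_k'}\,d_k+\sqrt{b_k'}\,c_k,\qquad a_k\le a_k'\le a_k+\eta,\qquad b_k'\le b_k,$$
where $d_k$ and $c_k$ are $\Omega$-orthonormal. If $c_k'=0$, put $b_k'=0$ and place no decoy. The variable $y$ in Step 2 is then generated artificially, independently of everything else.

Partition $G$ into $O(\eta^{-2})$ cells by rounding $(a_k,b_k)$ down to multiples of $\eta$. A cell with corner $(a,b)$ and $m^g$ members satisfies $\Psi(g,a,b)\le\Psi_m$ by Lemma 3. For this cell put
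$$\nu=\min(1/2,\ m^{1-\gamma-g-\eta})\ \ge\ m^{-\gamma_g-\eta}/2.$$
Independently for each member $k$, let $t_k=0$ with probability $1-\nu$. Otherwise draw $t_k$ from the Laplace density $\frac12\eta(\log m)\,m^{-\eta|t|}$. The prior is
$$\theta=\ell\sum_{k\in G}\big(\sqrt r\,B_ke_k+t_kc_k\big).$$

The expected number of outside signals is $O(\eta^{-3}m^{1-\gamma-\eta})$, so the restriction in (C4) holds with probability tending to one. The decoys are independent of the $B_k$. It is therefore enough to bound the average power by $\alpha+o(1)$, since some admissible fixed value of the decoys then has the same bound. By Lemma 2, this follows from
$$\ell^2\sum_{k\in G}\mathrm E\{\mathrm E(B_k\mid Z)^2\}\to0. \tag{A.7}$$

*Step 2: reduction to two dimensions.* By Jensen's inequality, the $k$-th term of (A.7) can only increase if we also condition on $(B_j,t_j)$ for all $j\ne k$. Subtract the contribution of these variables from $Z$. Then $(x,y)=(d_k^T\Omega Z,\,c_k^T\Omega Z)/\ell$ is sufficient for $(B_k,t_k)$. Given $(B_k,t_k)$, its components are independent normal variables with variance $\ell^{-2}$ and means $B_ks_1$ and $B_ks_2+t_k$, where $s_1=(ra_k')^{1/2}$ and $s_2=(rb_k')^{1/2}$.

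Let $\varphi(x)=(\log m/\pi)^{1/2}m^{-x^2}$, and let $\psi$ be its convolution with the Laplace density. The triangle inequality gives
$$\psi(y-s_2)\le m^{C\eta}\psi(y),\qquad\psi(y)\ge m^{-\eta|y|-o(1)}. \tag{A.8}$$
The density of $(x,y)$ is $F_0$ when $B_k=0$ and $F_1+F_2$ when $B_k=1$, where
$$F_0=\varphi(x)\{(1-\nu)\varphi(y)+\nu\psi(y)\},$$
$$F_1=(1-\nu)\varphi(x-s_1)\varphi(y-s_2),\qquad F_2=\nu\varphi(x-s_1)\psi(y-s_2).$$
Hence
$$\mathrm E\{\mathrm E(B_k\mid Z)^2\}\le\int\frac{\epsilon^2(F_1+F_2)^2}{(1-\epsilon)F_0+\epsilon(F_1+F_2)}\le8\sum_{i=1}^2\int\min\Big(\epsilon F_i,\ \frac{\epsilon^2F_i^2}{F_0}\Big). \tag{A.9}$$

*Step 3: the two integrals.* Consider the square $|x|,|y|\le2+(r\max_k\omega_{kk})^{1/2}$. The integral of $F_1$ outside it is $O(m^{-4})$. Inside it, (A.8) gives
$$F_0\ge m^{-x^2-\min(y^2,\gamma_g)-C\eta-o(1)},\qquad F_1\le m^{-I(|x|,|y|)+C\sqrt\eta+o(1)},$$
where $I$ is formed from the corner $(a,b)$ of the cell. By the definition (4.1), the first integral in (A.9) is at most
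$$m^{\Psi(g,a,b)-g+C\sqrt\eta+o(1)}+O(m^{-4}). \tag{A.10}$$

For the second integral, use $F_0\ge\nu\varphi(x)\psi(y)$ and (A.8). The integrand is at most
$$m^{C\eta}\,\psi(y)\min\big\{\epsilon\varphi(x-s_1),\ \epsilon^2\varphi(x-s_1)^2/\varphi(x)\big\}.$$
Integrate out $y$ and treat $x$ as before. This gives (A.10) again, through the choice $y=0$ in (4.1).

Summing over the $m^g$ members of each cell, and then over the cells, bounds the left side of (A.7) by $m^{\Psi_m+C\sqrt\eta+o(1)}+o(1)$. This tends to zero when $\eta$ is small enough. ∎

### A.5. Proof of Theorem 5

By (C5) and Lemma 3, $\Psi_m\to\Psi(1,a,b)$, and the maximizing value of $g$ tends to one. Call $(x,y)$ *feasible* if
$$I(x,y)\le1-\beta,\qquad2I(x,y)\le1-2\beta+x^2+y^2. \tag{A.11}$$
Taking $y>\sqrt\gamma$ never helps in (4.1). So $\Psi(1,a,b)\ge0$ exactly when some feasible pair has $y\le\sqrt\gamma$. Let $r^*$ be the smallest $r$ for which this occurs.

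At $r^*$ choose such a pair with $x\ge\sqrt{r^*a}$, and with $y=0$ if $b=0$. For $r>r^*$, increase $x$ by a positive amount less than $\sqrt{ra}-\sqrt{r^*a}$. Then $x^2$ increases, and $I$ strictly decreases unless it is zero. Both inequalities in (A.11) become strict. Hence $\Psi(1,a,b)>0$ for $r>r^*$.

We use the following one-dimensional fact. For $g'>0$ and $s>0$, there is an $x\ge0$ with
$$(x-\sqrt s)_+^2\le g'-\beta',\qquad2(x-\sqrt s)_+^2\le g'-2\beta'+x^2 \tag{A.12}$$
if and only if $s\ge g'\varrho(\beta'/g')$. To see this, note that the first inequality requires $\beta'\le g'$, and that $x^2-2(x-\sqrt s)_+^2$ increases up to $2\sqrt s$ and decreases afterwards. The unique best choice is thus $x=\min(2\sqrt s,\ \sqrt s+\sqrt{g'-\beta'})$, and substituting it gives the claim.

*Part (a).* Put $\rho=(x^2+y^2)^{1/2}$. Then $I(x,y)\ge(\rho-\sqrt{r\omega})_+^2$. For $\rho>\sqrt{r\omega}$, equality holds exactly when $(x,y)$ is proportional to $(\sqrt a,\sqrt b)$. By (A.12), a feasible pair exists if and only if $r\omega\ge\varrho(\beta)$. At equality the pair is unique, with $\rho^2=\min(1,4\beta-2)$ and $y^2=\gamma^*$. Thus $r^*=\varrho(\beta)/\omega$ if $\gamma\ge\gamma^*$, and $r^*$ is strictly larger otherwise.

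*Part (b).* Feasibility is preserved when $x$ is raised towards $\sqrt{ra}$ or $y$ towards $\sqrt{rb}$. In the quadrant $x\ge\sqrt{ra}$, $y\ge\sqrt{rb}$, both constraints in (A.11) are convex. The feasible values of $y$ therefore form an interval. This interval contains $\sqrt{\gamma^*}$ whenever it is non-empty.

For $\gamma<\gamma^*$, the interval meets $[0,\sqrt\gamma]$ exactly when it contains $\sqrt\gamma$. That condition is (A.12) with
$$s=ra,\qquad g'=1-\gamma,\qquad\beta'=\beta-\gamma+(\sqrt\gamma-\sqrt{rb})_+^2,$$
which proves (4.2). For $\gamma=0$ it gives $r^*=\varrho(\beta)/a$.

If $0<\gamma<\gamma^*$, start from the feasible pair $(x,0)$ at $r=\varrho(\beta)/a$, for which $x>\sqrt{ra}$. Raise $y$ to $\min(\sqrt\gamma,\sqrt{rb})$ and lower $x$ slightly. Both constraints become strict, so $r^*<\varrho(\beta)/a$.

*Part (c).* For tests confined to $G$, apply Theorem 4 to those $m$ coordinates alone. For the second claim take $\delta_{G^c}=0$, known to the test. After Lemma 1, the statistic $\Omega_{GG}^{-1}(\Omega Z)_G\sim\mathrm N(\theta_G,\Omega_{GG}^{-1})$ is sufficient. The proof of Theorem 4 applies to it with $\omega_{kk}$ in place of $a_k$ and with $b_k=0$. No decoys are needed, so only the eigenvalue bounds are used.

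*Part (d).* Section A.3 uses the independence of $\delta_{G^c}$ and the $B_k$ only in (A.4). If $\gamma>\beta$, then $|\mathcal B|\le Lm^{1-\gamma}=o(m^{g-\beta})$, and (A.4) holds without independence. The lower bound is unchanged, since the class of alternatives has grown.

If $\gamma<\beta$, apply Section A.3 with $\gamma$ replaced by zero. Then $y=0$, the outside means play no role, and the power tends to one for $r>\varrho(\beta)/a$. For the lower bound, take
$$\theta=\ell\sqrt r\sum_{k\in G}B_k(e_k-c_k').$$
This prior has $O_p(m^{1-\beta})=o_p(m^{1-\gamma})$ outside signals. By (A.6), Steps 2 and 3 of Section A.4 apply with $s_1^2\le r(a_k+\eta)$, $s_2=0$ and an artificial $y$. They give (A.7) whenever $ra<\varrho(\beta)$ and $\eta$ is small. ∎

## Reference

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, **6**, 311–329.

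Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. *The Annals of Statistics*, **36**, 2577–2604.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *The Annals of Mathematical Statistics*, **26**, 21–36.

Cai, T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society: Series B*, **76**, 349–372.

Cai, T., Sun, W. and Wang, W. (2019). Covariate-assisted ranking and screening for large-scale two-sample inference. *Journal of the Royal Statistical Society: Series B*, **81**, 187–234.

Chen, S. X., Li, J. and Zhong, P.-S. (2014). Two-sample tests for high dimensional means with thresholding and data transformation. arXiv:1410.2848.

Chen, S. X. and Qin, Y. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics*, **38**, 808–835.

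Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika*, **62**, 441–444.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, **32**, 962–994.

Fraser, D. A. S. (1956). Sufficient statistics with nuisance parameters. *The Annals of Mathematical Statistics*, **27**, 838–842.

Ghosh, D., Dobriban, E. and Sarkar, S. K. (2026). Global testing of Gaussian means by combining marginal and conditional evidence. arXiv:2610.40899.

Goeman, J. and Bühlmann, P. (2007). Analyzing gene expression data in terms of gene sets: methodological issues. *Bioinformatics*, **23**, 980–987.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, **97**, 1061–1083.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, **51**, 1261–1282.

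Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, **38**, 1686–1732.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, **6**, 47–69.

Jaffard, S. (1990). Propriétés des matrices "bien localisées" près de leur diagonale et quelques applications. *Annales de l'Institut Henri Poincaré C*, **7**, 461–476.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, **30**, 683–711.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Li, J. and Zhong, P.-S. (2017). A rate optimal procedure for recovering sparse differences between high-dimensional means under dependence. *The Annals of Statistics*, **45**, 557–590.

Liu, W., Yu, X., Zhong, W. and Li, R. (2024). Projection test for mean vector in high dimensions. *Journal of the American Statistical Association*, **119**, 744–756.

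Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *The Annals of Mathematical Statistics*, **38**, 681–697.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

Tibshirani, R. and Wasserman, L. (2006). Correlation-sharing for detection of differential gene expression. arXiv:math/0608061.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *The Annals of Statistics*, **37**, 2178–2201.
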